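# Limits of higher-order least squares: checking a coefficient can be harder than estimating it

Claude

*Autonomous unpublished manuscript*

## Abstract

The higher-order least squares (HOLS) check assesses a regression coefficient by comparing it with a fourth-moment analogue. We study how small a difference any test can detect from $n$ observations on $p\le n$ covariates. We assume bounded variables and partial residuals and a moment matrix with eigenvalues bounded below, but no sparsity. The rate $n^{-1/2}$ is attainable for $p\le cn/\log n$. For $p\gg n/\log n$, no polynomial rate is attainable, even against the null hypothesis of a linear model with independent errors.

Under an additional growth condition on early-stopped least squares fits, we determine the rate for the per-covariate hypothesis up to constants in the exponent. For $p\asymp n$, it is $\exp\{-\Theta(\log^{1/4}n)\}$, whereas the rate for the coefficient itself is $\exp\{-\Theta(\log^{1/2}n)\}$. Each further order of the method halves the power of the logarithm again. The lower bounds do not need the additional condition.

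## 1 Introduction

A least squares coefficient is defined whether or not the linear model is correct, but its interpretation depends on the model (Buja et al., 2019). Schultheiss, Bühlmann and Yuan (2021) propose to check coefficients one at a time. After regressing out the other covariates, they compare the ordinary least squares (OLS) slope with a reweighted slope, the HOLS parameter. A difference points to hidden confounding or nonlinearity. Their statistic converges at rate $\sqrt n$ for fixed $p$ and, under the global null hypothesis, for sparse high-dimensional models. We ask how far this rate can be extended without sparsity, and what replaces it afterwards.

For the OLS parameter of a misspecified model, the admissible dimension has grown steadily. Chang et al. (2023) allow $p=o(n^{2/3})$ up to logarithms, Agrawalla et al. (2025) allow $p^{1+\epsilon}\lesssim n$, and Chang and Kuchibhotla (2026) allow $p\log^2n=o(n)$. These are sufficient conditions for asymptotic normality, under moment assumptions that differ from ours.

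The closest lower bounds we know of concern other models. Zeng et al. (2024) obtain the bound $p/(n\log n)$ for a treatment effect with $p$ categories. Their categories may be arbitrarily rare, which an eigenvalue condition excludes. Lu (2026) finds polynomial minimax rates slower than $n^{-1/2}$ for linear functionals in linear models with proportional $p>n$. None of these works treats higher moments of the population residuals, on which HOLS is based. We show that such moments have rates of their own.

### 1.1 Our contribution

We consider the version of least squares that uses moments of order $2r$. The case $r=1$ is OLS and $r=2$ is HOLS. For $p\le n$, bounded variables and partial residuals, and eigenvalues bounded below, we prove that no test of the per-covariate hypothesis resolves differences of smaller order than

$$
n^{-1/2}+\exp\Big\{-C\,(n/p)^{1-2^{-r}}(\log n)^{2^{-r}}\Big\}.
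$$

Under a further growth condition, (A3) below, an explicit estimator attains this bound up to the constant in the exponent. Our hard distributions satisfy that condition. On this class, HOLS is therefore strictly harder than OLS when $p\gg n/\log n$: the optimal error for the coefficient is smaller than every fixed power of the optimal error for its check.

Without (A3), we show that $n/\log n$ is the critical dimension for the $\sqrt n$ rate, up to a constant factor. This holds for both partial and overall goodness of fit.

The lower bounds use moment matching in Gaussian and Poisson mixtures, as in Cai and Low (2011) and Wu and Yang (2019). Our Bessel perturbation is a variant of the complex-analytic constructions of Polyanskiy and Wu (2019). The new step is to couple $r$ such perturbations, at widely separated scales, through two Hadamard bases.

The upper bounds build on averaged stochastic gradient descent (Bach and Moulines, 2013; Jain et al., 2017), from which the $\sqrt n$ bound for $r=1$ follows with little extra work. We also use separate folds for separate factors (Newey and Robins, 2018) and polynomial bias removal (Kong and Valiant, 2018; Wu and Yang, 2019).

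### 1.2 Outline

Section 2 defines the testing problems. Section 3 treats the local null hypothesis and Section 4 the global one. Section 5 discusses what remains open. All proofs are in Appendix A.

### 1.3 Notation

We write $\lambda=n/p$, $\ell=\log n$ and

$$
\psi_r=\lambda^{1-2^{-r}}\ell^{\,2^{-r}},\qquad\text{so that}\qquad \psi_0=\ell,\quad \psi_{r+1}=\sqrt{\lambda\psi_r}.
$$

Positive constants $c,C,n_0$ depend only on $r$ and on the constant $K$ below, and may change from line to line. We denote by $[x]_A$ the point of $[-A,A]$ closest to $x$, by $Pg$ the integral of $g$ under $P$, and by $\preceq$ the positive semidefinite order. Further, $\|\mathbf x\|_\Sigma^2=\mathbf x^\top\Sigma\mathbf x$.

## 2 Higher-order least squares with many covariates

We observe $n$ i.i.d. copies of $(\mathbf X,Y)\sim P$ with $\mathbf X\in\mathbb R^p$. Fix a covariate $T=X_j$, and let $\mathbf V=\mathbf X_{-j}$ and $\Sigma=\mathbb E[\mathbf V\mathbf V^\top]$. The partial residuals are

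$$
Z=T-\mathbf V^\top\boldsymbol\gamma,\quad W=Y-\mathbf V^\top\boldsymbol\zeta,\qquad
\text{where}\quad \boldsymbol\gamma=\Sigma^{-1}\mathbb E[\mathbf VT],\quad \boldsymbol\zeta=\Sigma^{-1}\mathbb E[\mathbf VY].
$$

Multiplying the partial regression by $Z^{r-1}$ before applying least squares gives

$$
\beta^{(r)}=\frac{\mathbb E[Z^{2r-1}W]}{\mathbb E[Z^{2r}]}.
$$

Thus $\beta^{(1)}=\beta_j^{OLS}$ and $\beta^{(2)}=\beta_j^{HOLS}$. Our targets are

$$
\theta_1=\beta^{(1)},\qquad \theta_r=\beta^{(r)}-\beta^{(1)}\quad(r\ge2).
$$

The hypothesis $\theta_2=0$ is the local null hypothesis $H_{0,j}$ of Schultheiss et al. (2021).

Fix $r\ge1$ and $K\ge12r$. We use the following assumptions.

**(A1)** The smallest eigenvalue of $\mathbb E[\mathbf X\mathbf X^\top]$ is at least $1/K$.

**(A2)** Almost surely, $\|\mathbf X\|_\infty,\ |Y|,\ |Z|,\ |W|\le K$.

**(A3)** Almost surely, $|\mathbf V^\top e^{-u\Sigma}\boldsymbol\gamma|$ and $|\mathbf V^\top e^{-u\Sigma}\boldsymbol\zeta|$ are at most $2Ke^{Ku}$ for $0\le u\le n/p$.

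Let $\mathcal P$ be the class of distributions satisfying (A1) and (A2), and let $\mathcal P^\circ$ be the subclass that also satisfies (A3).

The function $f_u(\mathbf v)=\mathbf v^\top e^{-u\Sigma}\boldsymbol\gamma$ is the part of the least squares fit that population gradient flow has not yet found at time $u$. By (A2), the bound in (A3) holds at $u=0$, so (A3) only limits the initial growth. It holds if $\Sigma$ is a multiple of the identity. Since $\partial_uf_u(\mathbf v)=-\mathbb E[\mathbf v^\top\mathbf Vf_u(\mathbf V)]$, it also holds if $\mathbb E|\mathbf v^\top\mathbf V|\le K$ for all $\mathbf v$ in the support of $\mathbf V$. An example is an orthogonal coding of a roughly balanced factor.

For a class $\mathcal Q$, consider testing

$$
\{P\in\mathcal Q:\theta_r=0\}\qquad\text{against}\qquad\{P\in\mathcal Q:|\theta_r|\ge\delta\}.
$$

The *separation rate* $\delta_r(\mathcal Q)$ is the infimum of those $\delta$ for which some test has maximal type I and type II errors summing to at most $1/2$.

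## 3 The local null hypothesis

### 3.1 Two and four factors as a motivating case

We first explain the exponents informally. For $\lambda\le L\lesssim\ell$, one can estimate the residual functions with noise of size $e^{CL}$ and with a bias whose $L^2$ norm is $e^{-c\sqrt{\lambda L}}$. OLS involves a product of two residuals. An $L^2$ bound suffices there, and $L\asymp\ell$ gives the error $e^{-c\psi_1}$.

HOLS involves four residuals. A bias that is small in $L^2$ can now dominate if it is large on rare covariate values. So one pair of factors is truncated, which is only possible above its noise level $e^{CL_1}$. The accuracy $e^{-c\psi_1}$ of the other pair has to compensate for this level. That forces $L_1\lesssim\psi_1$ and leaves the error $e^{-c\psi_2}$. Each additional pair repeats the step.

### 3.2 Lower bound

Our main result says that no method avoids this loss.

**Theorem 1.** *For $n\ge n_0$ and $2\le p\le n$,*

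$$
\delta_r(\mathcal P)\ \ge\ \delta_r(\mathcal P^\circ)\ \ge\ c\,\big(n^{-1/2}+e^{-C\psi_r}\big).
$$

In the construction, the nuisance covariates are multiples of rows of two Hadamard matrices. The rows of the first have equal frequencies and keep the eigenvalues bounded below. The rows of the second have unknown frequencies and are each seen about once. The regression of $T$ on $\mathbf V$ depends on these frequencies, and its values on the first matrix determine $\theta_r$.

### 3.3 Upper bounds

**Theorem 2.** *Let $n\ge n_0$ and $2\le p\le n$.*

*(a) There is an estimator with $\sup_{P\in\mathcal P}\mathbb E|\hat\theta_r-\theta_r|\le C(n^{-1/2}+e^{-cn/p})$.*

*(b) There is an estimator with $\sup_{P\in\mathcal P^\circ}\mathbb E|\hat\theta_r-\theta_r|\le C(n^{-1/2}+e^{-c\psi_r})$.*

Both estimators use the value of $K$. By Markov's inequality, an estimator with risk at most $R$ gives a test with separation $8R$. Hence Theorems 1 and 2(b) determine both the separation rate and the minimax absolute error on $\mathcal P^\circ$, up to constants in the exponent.

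**Corollary 1.** *Assume $p\le n$ and $p\log n/n\to\infty$. Then $\log(1/\delta_r(\mathcal P^\circ))\asymp\psi_r$. In particular, for $K\ge24$,*

$$
\delta_1(\mathcal P^\circ)=\exp\big\{-\Theta\big((n/p)^{1/2}\log^{1/2}n\big)\big\},\qquad
\delta_2(\mathcal P^\circ)=\exp\big\{-\Theta\big((n/p)^{3/4}\log^{1/4}n\big)\big\},
$$

*and $\delta_1(\mathcal P^\circ)=o\big(\delta_2(\mathcal P^\circ)^k\big)$ for every fixed $k$.*

## 4 The global null hypothesis

One might hope to regain the $\sqrt n$ rate by requiring validity only under

$$
H_0:\quad Y=\mathbf X^\top\boldsymbol\beta+\mathcal E,\qquad \mathcal E\text{ independent of }\mathbf X,\qquad\mathbb E[\mathcal E]=0.
$$

For $r\ge2$, define $\delta_r^{\mathrm{glob}}(\mathcal P)$ like $\delta_r(\mathcal P)$, with $H_0$ in place of $\theta_r=0$. Since $H_0$ implies $\theta_r=0$, we have $\delta_r^{\mathrm{glob}}(\mathcal P)\le\delta_r(\mathcal P)$.

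**Theorem 3.** *For $r\ge2$, $n\ge n_0$ and $2\le p\le n$,*

$$
\delta_r^{\mathrm{glob}}(\mathcal P)\ge c\,\big(n^{-1/2}+e^{-C\psi_1}\big).
$$

Together with Theorems 1 and 2(a), this locates the critical dimension without (A3).

**Corollary 2.** *Let $2\le p\le n$, and let $\delta$ denote $\delta_r(\mathcal P)$ with $r\ge1$ or $\delta_r^{\mathrm{glob}}(\mathcal P)$ with $r\ge2$. If $p\le cn/\log n$, then $\delta\asymp n^{-1/2}$. If $p\log n/n\to\infty$, then $\delta=n^{-o(1)}$.*

The same conclusion holds for every null hypothesis between $H_0$ and $H_{0,j}$. One example is independence of $Z$ and the OLS residual, which Schultheiss et al. (2021) assume for their local test.

## 5 Discussion

Under (A1) and (A2), a debiased HOLS check keeps the $\sqrt n$ rate for up to a constant times $n/\log n$ covariates, and no check has a polynomial rate at any larger order. In that range, and under (A3), raising the order of the moments has an unavoidable price.

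Two rates remain undetermined for $p\gg n/\log n$. Without (A3), we only place the local rate between $e^{-C\psi_r}$ and $e^{-cn/p}$, up to constant factors. For the global null hypothesis, we do not claim that the exponent $\psi_1$ is sharp.

Our hard designs have bounded coordinates, but they are not uniformly sub-Gaussian as vectors. The lower bounds thus leave room for better rates in sub-Gaussian designs or in linear structural equation models. They also concern the discrepancy that HOLS targets, whose causal interpretation needs further assumptions.

## A Proofs

Throughout, $n$ is large, and all asymptotic statements are uniform in $p$.

### A.1 Proof of Theorem 1

Let $d=2r-1$, let $t$ be uniform on $[-1,1]$, and let $\mathsf P_d$ be the Legendre polynomial of degree $d$. Then $|\mathsf P_d(t)|\le1$, $\mathbb E[t^k\mathsf P_d(t)]=0$ for $k<d$, and $\kappa_d=\mathbb E[t^d\mathsf P_d(t)]>0$.

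For the parametric term, take $T=t$, let $\mathbf V$ consist of independent uniform signs, and let $Y\in\{\pm1\}$ have conditional mean $\vartheta\mathsf P_d(T)$. Then $\boldsymbol\gamma=\boldsymbol\zeta=\mathbf 0$, the distribution lies in $\mathcal P^\circ$, and $\theta_r=(2r+1)\kappa_d\vartheta$. Its $\chi^2$ divergence from the case $\vartheta=0$ is at most $\vartheta^2$. The choice $\vartheta=cn^{-1/2}$ gives $\delta_r(\mathcal P^\circ)\ge cn^{-1/2}$.

Let $m$ be the largest power of $4$ not exceeding $p-1$, and put $\bar\lambda=n/m\in[\lambda,8\lambda]$. We may assume $\bar\lambda\le c_1\ell$ for a small constant $c_1$, since otherwise $e^{-C\psi_r}\le n^{-1/2}$ for large $C$. In particular, $m\ge n/\ell$. Define

$$
L_r=8\ell,\qquad L_k=64\sqrt{\bar\lambda L_{k+1}}\ \ (k<r),\qquad h_k=e^{-4\sqrt{\bar\lambda L_k}},\qquad \tau_k=e^{-L_k/4},
$$

and set $h_{r+1}=h_r$. For small $c_1$, we have $4096\bar\lambda\le L_1\le\dots\le L_r$ and

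$$
e^{-C\psi_r}\le h_1\le e^{-c\psi_r},\qquad h_r^{d+2}\ge n^{-1/8},\qquad \tau_k=h_{k+1}^4\ \ (k<r),\qquad \tau_r=n^{-2}. \tag{1}
$$

Since $\psi_r\ge\ell^{2^{-r}}$, every fixed power of $\ell$ is $e^{o(\psi_r)}$.

We need two lemmata, which are proved below.

**Lemma 1.** *Let $x$ be standard exponential and, given $x$, let $N$ be Poisson with mean $x$. There are functions $\phi_1,\dots,\phi_r$ with $|\phi_k|\le1$ such that*

$$
\chi_k(N):=\mathbb E[\phi_k(x)\mid N]\in[-\tau_k,\tau_k],\qquad
\Delta_k:=\mathbb E\Big[\phi_k(x)\frac{x}{x+\bar\lambda}\Big]\ge\ell h_k.
$$

**Lemma 2.** *Let $D=\lceil\ell\rceil$. There is a random pair $(s,\mathbf U)\in\{\pm1\}\times\mathbb R^r$, distributed like $(-s,-\mathbf U)$, such that the following hold with $S=U_1+\dots+U_r$.*

1. *$|S|\le1$, $|U_k|\le2h_{k+1}^{-2}$ and $\mathbb E[U_k^2]\le Ch_k^2$ for all $k$.*
2. *$\mathbb E[s\,q(U_1,\dots,U_{r-1})]=0$ for every polynomial $q$ of degree at most $D$.*
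3. *$\mathbb E[sS^k]=0$ for $k<d$, and $\delta_0:=\mathbb E[sS^d]\ge c\,h_1^d\ell^{-2d}$.*

**The distributions.** Take a $4\times4$ Hadamard matrix, and form a second one by changing the sign of its last column. Rows from different matrices have inner product $\pm2$. Tensor powers give orthogonal bases $(\mathbf a_i)$ and $(\mathbf b_g)$ of $\mathbb R^m$ with entries $\pm1$. The matrix $Q_{ig}=\mathbf a_i^\top\mathbf b_g/m$ is orthogonal, with entries $\pm m^{-1/2}$.

We specify $m$ coordinates of $\mathbf V$. The others are independent uniform signs. They have zero coefficients in $\boldsymbol\gamma$ and $\boldsymbol\zeta$ and are suppressed.

Put $\rho=1/\ell$. For parameters $\vartheta\in[-1,1]$, $\tilde s_i,\epsilon_g\in\{\pm1\}$ and $x_g\ge0$, let $\tilde P$ be the sum of the following measures. In each of them, $t$ is uniform on $[-1,1]$ and $Y\in\{\pm1\}$.

| Part | Mass | $\mathbf V$ | $T$ | $\mathbb E[Y\mid t]$ |
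|---|---|---|---|---|
| I | $1$ | $\mathbf 0$ | $t$ | $\vartheta\,\mathsf P_d(t)$ |
| II, for each $i\le m$ | $1/m$ | $t\mathbf a_i$ | $0$ | $\rho\,\tilde s_i\,\mathsf P_d(t)$ |
| III, for each $g\le m$ | $x_g/n$ | $t\mathbf b_g$ | $t\rho\,\epsilon_g$ | $0$ |

Let $P=\tilde P/\omega$, where $\omega=2+\sum_gx_g/n$. Define $y_g=\epsilon_gx_g/(x_g+\bar\lambda)$ and $\mathbf z=Q\mathbf y$. Direct calculation gives

$$
\Sigma\mathbf b_g=\frac{x_g+\bar\lambda}{3\omega\bar\lambda}\,\mathbf b_g,\qquad \mathbf b_g^\top\boldsymbol\gamma=\rho y_g,\qquad \mathbf a_i^\top\boldsymbol\gamma=\rho z_i. \tag{2}
$$

For $r\ge2$, we have $\mathbb E[\mathbf XY]=\mathbf 0$, so $W=Y$ and $\beta^{(1)}=0$. For $r=1$, we have $\mathbb E[ZW]=\mathbb E[ZY]$. In both cases,

$$
\theta_r=\frac{\mathbb E[Z^dY]}{\mathbb E[Z^{2r}]}=\frac{\kappa_d\,(\vartheta-\rho^{d+1}f)}{\omega\,\mathbb E[Z^{2r}]},\qquad\text{where}\quad f=\frac1m\sum_i\tilde s_iz_i^d. \tag{3}
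$$

**The priors.** Draw $(s_i,\mathbf U_i)$, $i\le m$, independently as in Lemma 2, and put

$$
\sigma_{gk}=\Delta_k^{-1}\sum_iQ_{ig}U_{ik}.
$$

The summands of $\sigma_{gk}$ are independent and centered. They are bounded by $2h_r^{-3}m^{-1/2}\le n^{-1/4}$, and their variances sum to at most $C/\ell^2$. By Bernstein's inequality, the event $\Omega=\{\max_g\sum_k|\sigma_{gk}|\le1\}$ has probability $1-o(1)$.

Given $(s,U)$, draw the pairs $(x_g,\epsilon_g)$ independently, with $x_g$ standard exponential and

$$
\mathbb E[\epsilon_g\mid x_g,s,U]=\mathbb 1_\Omega\sum_k\sigma_{gk}\phi_k(x_g).
$$

For the alternative prior, set $\tilde s=s$ and $\vartheta=0$. For the null prior, let $\tilde s$ consist of fresh independent uniform signs, and set $\vartheta=[\rho^{d+1}f]_1$.

On $\Omega$, orthogonality of $Q$ gives, for every bounded function $\Phi$,

$$
\mathbb E\Big[\sum_gQ_{ig}\epsilon_g\Phi(x_g)\,\Big|\,s,U\Big]=\sum_k\frac{U_{ik}}{\Delta_k}\,\mathbb E[\phi_k(x)\Phi(x)]. \tag{4}
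$$

In particular, $z_i$ has conditional mean $S_i=\sum_kU_{ik}$.

**Both priors give $\mathcal P^\circ$ probability $1-o(1)$.** With probability $1-o(1)$, we have $\omega\le4$ and $\max_gx_g\le2\ell$. Parts I and II then yield $\mathbb E[\mathbf X\mathbf X^\top]\succeq I/12$, which gives (A1).

If $|\Phi|\le1$, Hoeffding's inequality shows that the sum in (4) is within $\ell/2$ of its conditional mean, except with probability $2e^{-\ell^2/8}$. Hence $\max_i|z_i|\le\ell$, and thus $|\mathbf V^\top\boldsymbol\gamma|\le1$, with probability $1-o(1)$.

For (A3), let $0\le u\le\lambda$ and $v=u/(3\omega\bar\lambda)\in[0,1]$. By (2),

$$
\mathbf a_i^\top(I-e^{-u\Sigma})\boldsymbol\gamma=\rho\sum_gQ_{ig}\epsilon_g\Phi_v(x_g),\qquad
\Phi_v(x)=\int_0^ve^{-\bar\lambda w}\,xe^{-wx}\,dw\in[0,1].
$$

Since $xe^{-wx}=\mathbb E[N(1-w)^{N-1}\mid x]$, the function $\Phi_v(x)$ is the conditional mean of a function of $N$ with values in $[0,1]$. Lemma 1 therefore gives $|\mathbb E[\phi_k\Phi_v]|\le\tau_k$. By (1), the right side of (4) is then at most $\sum_k2\tau_kh_{k+1}^{-2}h_k^{-1}=o(1)$ in absolute value.

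Apply Hoeffding's inequality for all $i$ and all $v$ in a grid of mesh $1/n$. The sums are Lipschitz in $v$ with constant $\sqrt m\max_gx_g\le n$. Thus, with probability $1-o(1)$, they are at most $\ell$ in absolute value for all $i$ and $v$. Also, $|\mathbf b_g^\top e^{-u\Sigma}\boldsymbol\gamma|\le\rho$. Hence $|\mathbf V^\top e^{-u\Sigma}\boldsymbol\gamma|\le2$.

For $r\ge2$, we have $\boldsymbol\zeta=\mathbf 0$. For $r=1$,

$$
\mathbf b_g^\top e^{-u\Sigma}\boldsymbol\zeta=\rho(\Gamma_vQ^\top\tilde s)_g,\qquad
\mathbf a_i^\top e^{-u\Sigma}\boldsymbol\zeta=\rho(Q\Gamma_vQ^\top\tilde s)_i,
$$

where $\Gamma_v$ is diagonal with entries $\bar\lambda e^{-v(x_g+\bar\lambda)}/(x_g+\bar\lambda)\in[0,1]$. Under both priors, $\tilde s$ consists of independent uniform signs and is independent of $(x_g)$. Hoeffding's inequality and the same grid bound these expressions by $1$. This proves (A2) and (A3).

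**Separation.** Condition on $(\tilde s,s,U)$ and assume that $\Omega$ holds. The $y_g\in[-1,1]$ are then independent. Since $|Q_{ig}|=m^{-1/2}$, all $z_i$ have the same variance, which is at most $1$. Their cumulants of any fixed order $k\ge3$ are $O(m^{-1/2})$. Consequently, their moments are bounded, and

$$
\mathbb E[z_i^d\mid\tilde s,s,U]=\pi(S_i)+O(m^{-1/2}).
$$

Here $\pi$ is a monic polynomial of degree $d$ whose coefficients are bounded and do not depend on $i$.

Resampling $y_g$ moves each $z_i$ by at most $2m^{-1/2}$. By Taylor's formula, it changes $f$ by at most

$$
2|\partial f/\partial y_g|+Cm^{-2}\sum_i(1+|z_i|)^d.
$$

Moreover, $\sum_g(\partial f/\partial y_g)^2=d^2m^{-2}\sum_iz_i^{2d-2}$. The Efron–Stein inequality thus bounds the conditional variance of $f$ by $C/m$.

Unconditionally, each average $m^{-1}\sum_i\tilde s_iS_i^k$ with $k\le d$ is within $O_p(m^{-1/2})$ of its mean. By part 3 of Lemma 2,

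$$
f=\delta_0+O_p(m^{-1/2})\ \text{ under the alternative prior},\qquad f=O_p(m^{-1/2})\ \text{ under the null prior}. \tag{5}
$$

By (1), $\delta_0\sqrt m\to\infty$. So (3) shows that, with probability $1-o(1)$, the null prior gives $\theta_r=0$ and the alternative prior gives

$$
|\theta_r|\ge c\rho^{d+1}\delta_0\ge e^{-C\psi_r}.
$$

**Indistinguishability.** Suppose we observe a Poisson process with intensity $n\tilde P$. It has at least $n$ points with probability $1-o(1)$, and given their number, the points are i.i.d. from $P$. It therefore suffices to show that the two mixtures of processes have total variation distance $o(1)$.

Setting $\vartheta$ to zero changes the law of the process by at most $C\sqrt n|\vartheta|$ in total variation. By (5), this is $O_p(\rho^2\bar\lambda^{1/2})=o_p(1)$ under the null prior. So we may take $\vartheta=0$.

Let $N_g$ be the number of points from the $g$-th component of part III. Under both priors, the same Markov kernel generates the process from $(\tilde s,N,\epsilon)$. Given $(\tilde s,s,U)$ in $\Omega$, the pairs $(N_g,\epsilon_g)$ are independent, $N_g$ has a fixed geometric law, and the mean of $\epsilon_g$ given $N_g$ is

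$$
\sum_{k\le r}\sigma_{gk}\chi_k(N_g). \tag{6}
$$

We simulate these pairs from a noisy version of $U$. For $k<r$, let

$$
\tilde U_{ik}=U_{ik}+B_kG_{ik},\qquad B_k=2r\,h_{k+1}^{-2},
$$

with independent standard Gaussian $G_{ik}$. Given $\tilde U$, draw independent geometric $N_g$, and then independent signs $\epsilon_g$ with means

$$
\Big[\sum_{k<r}\frac{\chi_k(N_g)}{\Delta_k}\sum_iQ_{ig}\tilde U_{ik}\Big]_1. \tag{7}
$$

The entries of $Q^\top G$ are again independent standard Gaussians. Hence the simulated pairs are independent over $g$, given $(\tilde s,s,U)$.

Before truncation, (7) is the sum of the first $r-1$ terms of (6) and a centered Gaussian variable. The former is at most $\tau_1\le1/2$ in absolute value. The latter has standard deviation at most

$$
\sum_{k<r}B_k\tau_k/\Delta_k\le Ch_1\le1/\ell.
$$

After integrating over $G$, (7) thus differs from (6) by at most $\tau_r+Ce^{-\ell^2/8}$. Summing over $g$ shows that the simulation has total variation error $o(1)$.

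It remains to compare the laws of $(\tilde s,\tilde U)$ under the two priors. For $r=1$, they coincide. For $r\ge2$, the rows are i.i.d., and we consider one of them. Let $\mathbf u=(U_k/B_k)_{k<r}$, so that $\|\mathbf u\|_2\le1$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^{r-1}$. The $L^1$ distance between the two laws of the row is $\int|\mathbb E[s\varphi(\mathbf w-\mathbf u)]|\,d\mathbf w$. With an independent copy $(s',\mathbf u')$, the Cauchy–Schwarz inequality and part 2 of Lemma 2 bound its square by

$$
\mathbb E\big[ss'e^{\mathbf u^\top\mathbf u'}\big]=\sum_{k>D}\frac{\mathbb E[ss'(\mathbf u^\top\mathbf u')^k]}{k!}\le\frac1{D!}.
$$

Since $m/\sqrt{D!}\to0$, the mixtures have distance $o(1)$. The two maximal errors of any test at separation $e^{-C\psi_r}$ therefore sum to at least $1-o(1)$. ∎

#### A.1.1 Proof of Lemma 1

Let $J_0$ be the Bessel function of order zero, so that $|J_0|\le1$, and let $\mathsf L_N$ be the Laguerre polynomials. We use two classical facts (Szegő, 1975, Sections 5.4 and 7.21). For $a\ge0$,

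$$
\frac1{N!}\int_0^\infty e^{-w}w^NJ_0(2\sqrt{aw})\,dw=e^{-a}\mathsf L_N(a),\qquad |\mathsf L_N(a)|\le e^{a/2}. \tag{8}
$$

Write $L=L_k$ and put $\phi_k(x)=-J_0(2\sqrt{Lx})$. Given $N$, the variable $2x$ has the Gamma distribution with shape $N+1$ and scale $1$. Applying (8) with $a=L/2$ gives $|\chi_k|\le e^{-L/4}$.

The case $N=0$ of (8) yields $\mathbb E[e^{-ux}J_0(2\sqrt{Lx})]=(1+u)^{-1}e^{-L/(1+u)}$. Since $x/(x+\bar\lambda)=1-\bar\lambda\int_0^\infty e^{-u(x+\bar\lambda)}du$, we obtain

$$
\Delta_k=\bar\lambda\int_0^\infty e^{-\bar\lambda u}\,\frac{e^{-L/(1+u)}}{1+u}\,du-e^{-L}.
$$

Let $y=\sqrt{\bar\lambda L}$. Then $L\ge64y$ and $y\ge c\psi_r$. Restricting the integral to $[y/\bar\lambda,\,y/\bar\lambda+1]$ gives

$$
\Delta_k\ge\frac{e^{-2y}}{6y}-e^{-64y}\ge e^{-3y}\ge\ell h_k.\qquad∎
$$

#### A.1.2 Proof of Lemma 2

We construct a differential operator on $\mathbb R^r$ and represent it by a signed measure. Write $S(\mathbf u)=\sum_ku_k$ and $\nabla_k=\partial_k-\partial_{k+1}$. Each $\nabla_k$ annihilates functions of $S$.

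Expand $\partial_1^d=(\nabla_1+\partial_2)^d$, and call a term *stopped* if its power of $\nabla_1$ is at least $3$. In every other term, substitute $\partial_2=\nabla_2+\partial_3$ and stop if the power of $\nabla_2$ is at least $3$. Continue up to $\nabla_{r-1}$. The stopped terms are constant multiples of

$$
\nabla_1^{\alpha_1}\cdots\nabla_l^{\alpha_l}\,\partial_{l+1}^{\,b},\qquad l<r,\quad\alpha_l\ge3,\quad\alpha_1+\dots+\alpha_l+b=d. \tag{9}
$$

A term that is never stopped contains $\partial_r$ to a power of at least $d-2(r-1)=1$. Let $\mathcal D$ be $\partial_1^d$ minus the stopped terms. Then

$$
\mathcal Dq(u_1,\dots,u_{r-1})=0,\qquad\mathcal Dq(S)=q^{(d)}(S) \tag{10}
$$

for polynomials $q$ in $r-1$ variables and in one variable, respectively.

For univariate $q$ of degree at most $D$, Markov's polynomial inequality gives $|q^{(\alpha)}(0)|\le D^{2\alpha}\max_{[-1,1]}|q|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu_\alpha$ on $[-1,1]$ of total variation at most $D^{2\alpha}$ with $\int q\,d\nu_\alpha=q^{(\alpha)}(0)$ for all such $q$. We can take it even for even $\alpha$ and odd for odd $\alpha$.

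On polynomials of degree at most $D$, the image of $h^{-\alpha}\nu_\alpha$ under $x\mapsto hx\mathbf e$ represents the $\alpha$-th derivative in direction $\mathbf e$. We call $h$ the scale. Products of derivatives are represented by convolutions.

Represent $\partial_1^d$ at scale $h_1$. This measure has total variation at most $D^{2d}h_1^{-d}$ and is supported on the segment $[-h_1,h_1]$ of the first axis.

In (9), represent $\nabla_l^{\alpha_l}$ at scale $A_l=h_{l+1}^{-2}$ and all other factors at scale $1$. The resulting measure has total variation at most $D^{2d}A_l^{-3}$. On its support, $|S|\le1$ and

$$
|u_k|\le2\ \ (k<l),\qquad|u_l|,|u_{l+1}|\le2A_l,\qquad u_k=0\ \ (k>l+1).
$$

For $k\le l+1$, the integral of $u_k^2$ against its variation is therefore at most $4D^{2d}h_{l+1}^2\le4D^{2d}h_k^2$.

Combine these measures to represent $\mathcal D$ at the origin, and multiply by $c\,h_1^dD^{-2d}$. For small $c$, the result $\mu$ has total variation at most $1$. It satisfies $\int u_k^2\,d|\mu|\le Ch_k^2$, and it is odd because $d$ is odd.

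Complete the positive part of $\mu$ to a probability measure by adding mass at the origin, and draw $\mathbf U^+$ from it. Let $s$ be an independent uniform sign and set $\mathbf U=s\mathbf U^+$. Part 1 follows from the bounds above. Since $\mathbb E[s\,q(\mathbf U)]=\frac12\int q\,d\mu$, parts 2 and 3 follow from (10). ∎

### A.2 Proof of Theorem 2

It suffices to estimate $\mu=P[F_1\cdots F_{2r}]$, where each $F_k$ is $Z$ or $W$, and the analogous moments with two factors. Indeed, (A1) gives $\mathbb E[Z^{2r}]\ge K^{-r}$. After projecting the estimated numerators and denominators onto their known ranges, the ratios are Lipschitz functions of them.

Split the sample into $2r+1$ folds of size $n'=\lfloor n/(2r+1)\rfloor$. Fold $k$ is used to estimate the function $F_k$, and $P_{n'}$ denotes the average over the last fold. We describe the estimation of $Z$. That of $W$ is the same.

Put $\eta=1/(2K^2p)$, $M=I-\eta\Sigma$ and $w=\lfloor n'/2\rfloor$. On one fold, run

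$$
\boldsymbol\gamma_t=\boldsymbol\gamma_{t-1}+\eta\mathbf V_t(T_t-\mathbf V_t^\top\boldsymbol\gamma_{t-1}),\qquad
\bar{\boldsymbol\gamma}_i=\frac1w\sum_{t=i}^{i+w-1}\boldsymbol\gamma_t\quad(0\le i\le w).
$$

For a deterministic start, $\mathbb E\boldsymbol\gamma_t=\boldsymbol\gamma-M^t(\boldsymbol\gamma-\boldsymbol\gamma_0)$. Our estimators start at $\boldsymbol\gamma_0=\mathbf 0$. A star marks the oracle version, which uses the same data and starts at $\boldsymbol\gamma$.

**Lemma 3.** *Assume (A1) and (A2). If the start is deterministic and $|T-\mathbf V^\top\mathbb E\boldsymbol\gamma_t|\le B$ almost surely for all $t\le n'$, then $\operatorname{Cov}(\bar{\boldsymbol\gamma}_i)\preceq CB^2n^{-1}\Sigma^{-1}$ for all $i\le w$. Further, for $\boldsymbol\gamma_0=\mathbf 0$, we have $\mathbb E\|\bar{\boldsymbol\gamma}_w-\bar{\boldsymbol\gamma}_w^*\|_\Sigma\le Ce^{-c\lambda}$.*

**Lemma 4.** *Assume (A1)–(A3). There is a constant $c_0\in(0,1]$ with the following property. For $F,F'\in\{Z,W\}$ and every integer $L\in[\lambda,\ell/14]$, two folds yield a function $\hat G$ with $|\hat G|\le e^{13L}$ such that, for every fixed bounded function $g$,*

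$$
\mathbb E\big|P[g(\hat G-FF')]\big|\le C\|g\|_\infty\,e^{-c_0\sqrt{\lambda L}}.
$$

We repeatedly use the following observation. If $\mathbb E[\boldsymbol\xi\boldsymbol\xi^\top]\preceq B^2n^{-1}\Sigma^{-1}$, then the random function $\xi(\mathbf v)=\mathbf v^\top\boldsymbol\xi$ satisfies

$$
\mathbb E[\xi(\mathbf v)^2]\le K^3B^2\ \text{ on the support of }\mathbf V,\qquad
\mathbb E\big[(P[g\xi])^2\big]\le B^2n^{-1}Pg^2. \tag{11}
$$

The first bound uses (A1), (A2) and $p\le n$. The second follows from Bessel's inequality.

**Part (a).** Let $\hat F_k$ be the residual function obtained from $\bar{\boldsymbol\gamma}_w$, or its analogue for $W$, on fold $k$. Set $\hat\mu=P_{n'}\prod_k[\hat F_k]_A$, with $A$ chosen below.

The oracle functions $\hat F_k^*$ are independent and unbiased, and Lemma 3 applies to them with $B=K$. By (11), their second moments are bounded pointwise. Hence $\mathbb E|(P_{n'}-P)\prod_k\hat F_k^*|\le Cn^{-1/2}$. Now replace $\hat F_k^*$ by $F_k$ one factor at a time, applying the second bound in (11) conditionally on the other folds. This gives $\mathbb E|P\prod_k\hat F_k^*-\mu|\le Cn^{-1/2}$.

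Since $|x-[x]_A|\le x^2/A$, independence shows that truncating the oracle factors costs at most $C/A$ in expectation. By Lemma 3, replacing the truncated oracle factors by $[\hat F_k]_A$ costs at most $CA^{2r-1}e^{-c\lambda}$. The choice $A=e^{c\lambda/(2r)}$ proves (a).

**Part (b).** Let $c_2$ be a small constant. If $\lambda>c_2\ell$, then $\lambda\ge c\psi_r$, and (a) suffices. Otherwise, define new levels

$$
L_r=\Big\lfloor\frac{\ell}{52r}\Big\rfloor,\qquad L_{k-1}=\Big\lfloor\frac{c_0\sqrt{\lambda L_k}}{26r}\Big\rfloor\quad(2\le k\le r).
$$

For small $c_2$, we have $\lambda\le L_1\le\dots\le L_r$ and $\sqrt{\lambda L_1}\ge c\psi_r$.

Let $G_k=F_{2k-1}F_{2k}$, let $\hat G_k$ be its estimate from Lemma 4 at level $L_k$, and set $\hat\mu=P_{n'}\prod_k\hat G_k$. The product is bounded by $n^{1/4}$, so replacing $P_{n'}$ by $P$ costs at most $Cn^{-1/4}$. Next,

$$
P\prod_k\hat G_k-\mu=\sum_{k=1}^rP\big[\hat G_1\cdots\hat G_{k-1}\,(\hat G_k-G_k)\,G_{k+1}\cdots G_r\big].
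$$

The multiplier of $\hat G_k-G_k$ is independent of $\hat G_k$. By the choice of the levels, it is bounded by $Ce^{c_0\sqrt{\lambda L_k}/2}$. Lemma 4 bounds the expected absolute value of the sum by $Ce^{-c_0\sqrt{\lambda L_1}/2}\le Ce^{-c\psi_r}$.

In this regime $\psi_r\le\psi_1\le\ell$. So the same bound covers the term $n^{-1/4}$ and the error for the moments with two factors. ∎

#### A.2.1 Proof of Lemma 3

Let $\boldsymbol\xi_t=\boldsymbol\gamma_t-\mathbb E\boldsymbol\gamma_t$ and $R_t=T_t-\mathbf V_t^\top\mathbb E\boldsymbol\gamma_{t-1}$. Then

$$
\boldsymbol\xi_t=(I-\eta\mathbf V_t\mathbf V_t^\top)\boldsymbol\xi_{t-1}+\eta\big(\mathbf V_tR_t-\mathbb E[\mathbf V_tR_t]\big).
$$

The two terms are uncorrelated, because $\boldsymbol\xi_{t-1}$ is centered and independent of observation $t$. Also, $\eta\|\mathbf V\|_2^2\le1/2$ implies

$$
\mathbb E[(I-\eta\mathbf V\mathbf V^\top)^2]\preceq I-\eta\Sigma. \tag{12}
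$$

Induction gives $\operatorname{Cov}(\boldsymbol\xi_t)\preceq\eta B^2(I-\eta\Sigma)+\eta^2B^2\Sigma=\eta B^2I$.

Now write $\boldsymbol\xi_t=M\boldsymbol\xi_{t-1}+\eta\boldsymbol\varepsilon_t$. The $\boldsymbol\varepsilon_t$ are martingale differences with

$$
\operatorname{Cov}(\boldsymbol\varepsilon_t)\preceq\mathbb E\big[(R_t-\mathbf V_t^\top\boldsymbol\xi_{t-1})^2\,\mathbf V_t\mathbf V_t^\top\big]\preceq2B^2\Sigma.
$$

We have $\bar{\boldsymbol\gamma}_i-\mathbb E\bar{\boldsymbol\gamma}_i=(\eta/w)\sum_{t\le n'}H_t\boldsymbol\varepsilon_t$, where $H_t$ is a sum of distinct powers of $M$. Thus $H_t$ commutes with $\Sigma$ and satisfies $0\preceq H_t\preceq(\eta\Sigma)^{-1}$. It follows that $\operatorname{Cov}(\bar{\boldsymbol\gamma}_i)\preceq2B^2n'w^{-2}\Sigma^{-1}$.

For the second claim, let $\mathbf d_t=\boldsymbol\gamma_t-\boldsymbol\gamma_t^*=(I-\eta\mathbf V_t\mathbf V_t^\top)\mathbf d_{t-1}$. By (12),

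$$
\mathbb E\|\mathbf d_{t+1}\|_2^2\le\mathbb E\|\mathbf d_t\|_2^2-\eta\,\mathbb E\|\mathbf d_t\|_\Sigma^2.
$$

As $\|\boldsymbol\gamma\|_2^2\le K\|\boldsymbol\gamma\|_\Sigma^2\le K^3$, this gives

$$
\eta\sum_{t=w}^{2w-1}\mathbb E\|\mathbf d_t\|_\Sigma^2\le\mathbb E\|\mathbf d_w\|_2^2\le K^3e^{-\eta w/K}.
$$

The claim follows from Jensen's inequality and $\eta w\ge c\lambda\ge c$. ∎

#### A.2.2 Proof of Lemma 4

For $y\in[0,1]$ and integers $t\ge0$, we have

$$
0\le e^{-ty}-(1-y)^t\le\tfrac12ty^2e^{-(t-1)y}\le\sqrt y.
$$

Therefore $|\mathbf V^\top(M^t-e^{-t\eta\Sigma})\boldsymbol\gamma|\le\|\mathbf V\|_2\sqrt\eta\,\|\boldsymbol\gamma\|_\Sigma\le K$. By (A3), Lemma 3 applies to the start $\boldsymbol\gamma_0=\mathbf 0$ with $B=Ce^\lambda$.

We extrapolate along the path. Let $h=\lfloor w/L\rfloor$ and $\kappa=\eta h/K\ge c\lambda/L$. The spectrum of $M^h$ lies in $[0,e^{-\kappa}]$. With the Chebyshev polynomial $\mathsf T_L$, put

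$$
q(y)=\frac{\mathsf T_L(2e^\kappa y-1)}{\mathsf T_L(2e^\kappa-1)}=\sum_{k=0}^Lq_ky^k,\qquad
\hat{\boldsymbol\gamma}=\sum_{k=0}^Lq_k\bar{\boldsymbol\gamma}_{kh}.
$$

Since $2e^\kappa-1\ge\cosh(2\sqrt\kappa)$, we have $|q|\le2e^{-2L\sqrt\kappa}$ on $[0,e^{-\kappa}]$. The zeros of $q$ are $e^{-\kappa}y_i$, where $y_i\in(0,1)$ are the zeros of $\mathsf T_L(2y-1)$. As $q(1)=1$,

$$
\sum_k|q_k|=|q(-1)|\le\prod_i\frac{1+y_i}{1-y_i}=\mathsf T_L(3)\le6^L.
$$

Further, $\mathbb E\hat{\boldsymbol\gamma}=\boldsymbol\gamma-q(M^h)\,w^{-1}\sum_{t<w}M^t\boldsymbol\gamma$. For a suitable $c_0\le1$ and $\Delta=e^{-c_0\sqrt{\lambda L}}$, we conclude that

$$
\|\mathbb E\hat{\boldsymbol\gamma}-\boldsymbol\gamma\|_\Sigma\le2K\Delta,\qquad
\operatorname{Cov}(\hat{\boldsymbol\gamma})\preceq Ce^{6L}n^{-1}\Sigma^{-1}.
$$

Apply this construction on two folds. The estimated residual functions are $\hat F=F+b+\xi$ and $\hat F'=F'+b'+\xi'$. The biases satisfy $P[b^2+b'^2]\le C\Delta^2$. The noise terms are independent and centered, and they satisfy (11) with $B=Ce^{3L}$. Define $\hat G=[\hat F\hat F']_A$ with $A=e^{13L}$.

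At points where $b^2+b'^2\le e^{6L}$, independence gives

$$
\mathbb E|\hat G-\hat F\hat F'|\le\mathbb E[\hat F^2]\,\mathbb E[\hat F'^2]/A\le Ce^{-L}.
$$

At all other points, $\mathbb E|\hat G-\hat F\hat F'|\le\mathbb E|\hat F\hat F'|\le C(b^2+b'^2)$. Hence $\mathbb E\,P|\hat G-\hat F\hat F'|\le C(e^{-L}+\Delta^2)$.

Finally,

$$
\hat F\hat F'-FF'=(Fb'+F'b+bb')+\xi\hat F'+(F+b)\xi'.
$$

The first term has $L^1(P)$ norm at most $C\Delta$. By (11) and independence, the integrals of the other two against $g$ have expected absolute value at most $C\|g\|_\infty e^{6L}n^{-1/2}\le C\|g\|_\infty e^{-L}$. Since $L\ge\lambda$ implies $e^{-L}\le\Delta$, the lemma follows. ∎

### A.3 Proof of Theorem 3

The null distribution in the two-point argument of Section A.1 satisfies $H_0$. This gives the term $n^{-1/2}$, and we may again assume $\bar\lambda\le c_1\ell$. We keep the notation of that section and use Lemma 1 for $k=r$ only. Note that $\Delta_r\ge h_r\ge\max\{e^{-C\psi_1},n^{-1/8}\}$.

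Draw independent triples $(s_g,x_g,\epsilon_g)$, $g\le m$. Here $s_g$ is a uniform sign, $x_g$ is an independent standard exponential variable, and $\mathbb E[\epsilon_g\mid s_g,x_g]=s_g\phi_r(x_g)$.

Keep parts I and III of $\tilde P$, with $\vartheta=0$. Replace part II by the following measure of mass one. Draw $t_1,\dots,t_d$ uniformly from $[-1,1]$ and $g_1,\dots,g_d$ uniformly from $\{1,\dots,m\}$, all independently, and set

$$
\mathbf V=d^{-1/2}\sum_{k=1}^dt_k\mathbf b_{g_k},\qquad T=0,\qquad
\mathbb E[Y\mid(t_k,g_k)_k]=\alpha\prod_{k=1}^dt_ks_{g_k},
$$

with $Y\in\{\pm1\}$. The null prior has $\alpha=0$. Then $Y$ is a uniform sign independent of $\mathbf X$, so $H_0$ holds. The alternative prior has $\alpha=\rho$.

The second moments of $\mathbf X$ are as in Section A.1, so (2) remains valid. It gives $|\mathbf V^\top\boldsymbol\gamma|\le\rho\sqrt d$. Since $d\ge3$, we also have $\mathbb E[\mathbf XY]=\mathbf 0$. Thus $P\in\mathcal P$ whenever $\omega\le4$, which has probability $1-o(1)$.

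In the expansion of $Z^d$ on part II, only the monomial $t_1\cdots t_d$ correlates with $Y$. Hence

$$
\omega\,\mathbb E[Z^dY]=-\alpha\,d!\,\Big(\frac{\rho}{3\sqrt d}\Big)^d\Big(\frac1m\sum_gs_gy_g\Big)^d.
$$

The last average is $\Delta_r+O_p(m^{-1/2})$. Under the alternative prior, it follows that $|\theta_r|\ge c\rho^{d+1}\Delta_r^d\ge e^{-C\psi_1}$ with probability $1-o(1)$.

Consider again the Poisson process with intensity $n\tilde P$. Given $s$, its three parts are independent. By Lemma 1, the law of part III is within $m\tau_r=o(1)$ of a law that depends on neither $s$ nor $\alpha$. It therefore suffices to compare the two mixtures for part II, where we may also reveal the marks $(t_k,g_k)_k$.

Let $s'$ be an independent copy of $s$. Under the null, the likelihood ratio has second moment

$$
\mathbb E\exp\big\{n\rho^23^{-d}(s^\top s'/m)^d\big\}\le\mathbb E\exp\big\{n\rho^2(s^\top s'/m)^2\big\}\le(1-2\rho^2\bar\lambda)^{-1/2}=1+o(1).
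$$

The second inequality holds because $s^\top s'/\sqrt m$ is sub-Gaussian with parameter one. The two mixtures thus have total variation distance $o(1)$, and the theorem follows. ∎
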